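\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\var}{{\rm Var}}
\newcommand{\err}{{\rm err}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dtr}{d_{\rm tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\title{On the effective dimension and quantum mean estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper considers the quantum estimation of the mean of a simulation with \(d\) steps, such as a time-varying Markov chain or a sequence of quantum channels. Each step is given as a unitary. A query runs one step forwards or backwards, and the step may be selected in superposition. Let \(\sigma_t\) be the standard deviation of the conditional mean after step \(t\). Given upper bounds on the \(\sigma_t\)'s with sum \(S\), a quantum walk attains root mean square error \(\epsilon\) with \(O(d+S/\epsilon)\) queries, whereas standard quantum mean estimation uses order \(d\sigma_d/\epsilon\). Neither a coupling nor detailed balance is needed. For every nondecreasing sequence of bounds, this order is optimal, already for classical chains. The asymptotic constant is also determined. For a fixed finite-dimensional simulation, \(n\) queries give error at most \((\pi\sum_t\sigma_t+o(1))/n\) without prior information, and no algorithm has a smaller constant uniformly over any neighbourhood of that simulation in the set of all sequences of unitary steps.
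\end{abstract}

\section{Introduction}
Many Monte Carlo simulations advance a model through a large number of time-steps and evaluate a payoff at the end. Their cost is the number of steps times the number of runs. Variance reduction methods based on the effective dimension avoid repeating the steps that matter little. Quantum mean estimation reduces the number of runs quadratically. This paper determines, in a query model, how far the two savings can be combined.

Consider the estimation of \(\mu=E(g(X_d))\), where \((X_t:0\le t\le d)\) is a time-varying Markov chain, and let \(\sigma^2=\var(g(X_d))\). Standard Monte Carlo reaches error \(\epsilon\) after order \(d\sigma^2\epsilon^{-2}\) steps. Using the multilevel Monte Carlo method (MLMC) of \citet{Giles}, \citet{K21} lowers this to \(O(d+\ln(d)\dtr\sigma^2\epsilon^{-2})\), where \(\dtr\) is the truncation dimension \citep{CMO,Owen}. That dimension is small when two copies of the chain driven by the same random numbers approach each other. The randomized dimension reduction method \citep{K20} needs no such coupling. It restarts the chain from stored states, and its cost is governed by the numbers
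\begin{equation}\label{eq:sigmaClassical}
\sigma_t^2=\var(E(g(X_d)|X_t)),
\end{equation}
which only measure how fast the chain forgets its past. If \(\sigma_{d-j}^2=O((j+1)^\gamma)\) with \(\gamma<-1\), its cost is \(O(d+\epsilon^{-2})\).

On a quantum computer, \(O(1+\sigma/\epsilon)\) complete runs suffice for error \(\epsilon\) with constant probability \citep{KO}. This result builds on \citet{BHMT} and \citet{Mon}, and is optimal when a run is indivisible \citep{NW}. Each run still takes \(d\) steps. Applying it to the randomized dimension reduction estimator gives \(O(d+\sqrt d\,\epsilon^{-1})\) steps when \(\gamma<-1\). The quantum MLMC method of \citet{An} can do better, but requires a coupling. When the chain is itself quantum, restarting from a stored state is not available either, because the state cannot be copied. \citet{JLL} study how to estimate thermal expectations from a single trajectory of a quantum Gibbs sampler.

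This paper shows that the quantity that replaces \(d\) in quantum mean estimation is
\[
d_q:=\frac{\sigma_1+\cdots+\sigma_d}{\sigma}.
\]
Section~\ref{se:prelim} defines the \(\sigma_t\)'s for any program made of \(d\) unitary steps on finitely many qubits. This covers classical chains and sequences of quantum channels. Cost is measured in queries. A query runs one step or its inverse, and the step may be selected in superposition.

Section~\ref{se:alg} describes an algorithm that, given upper bounds on the \(\sigma_t\)'s with sum \(S\), has root mean square error at most \(\epsilon\) and makes \(O(d+S/\epsilon)\) queries. A variant, in which the order of the steps queried is fixed in advance, loses at most a factor \(O(\ln d)\) and needs no quantum random access memory. A third algorithm uses no prior information. For fixed \(d\), registers and payoff, its error after \(n\) queries is at most \((\pi d_q\sigma+o(1))/n\).

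Section~\ref{se:lower} gives matching lower bounds. The constant \(\pi d_q\sigma\) cannot be improved uniformly over any neighbourhood of any program, where neighbourhoods contain general unitary steps. The order \(d+S/\epsilon\) cannot be improved for any nondecreasing sequence of bounds and any \(\epsilon\), even for classical chains that come with an equally good coupling. Section~\ref{se:examples} gives applications. For instance, the worst-case cost under the condition \(\sigma_{d-j}^2\le(j+1)^\gamma\) is \(O(d+\epsilon^{-1})\) if and only if \(\gamma<-2\), and the worst-case cost under the condition \(\dtr\sigma^2\le B\) is of order \(d+\sqrt{dB}\,\epsilon^{-1}\).

The main new ingredient is a quantum walk with a stationary vector built from the conditional means (Lemma~\ref{le:identity}). The walk is related to electric network walks \citep{Belovs}, to their use on trees \citep{AK}, and to walks along the steps of a computation \citep{Jeffery}. The phase applied to the payoff and the successive refinement of the estimate come from \citet{KO}. The use of a vector that the algorithm never prepares is the transducer technique of \citet{BJY}. Estimation that leaves its input state almost intact appears in \citet{HW}. The constant \(\pi\) comes from optimal phase estimation \citep{BDM,GDWB}.

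\section{Preliminaries}\label{se:prelim}
\subsection{The truncation dimension}
Let \(X_0\) be deterministic and let \(X_t=g_t(X_{t-1},Y_t)\) for \(1\le t\le d\), where \(Y_1,\dots,Y_d\) are independent. States are finite bit strings, and each \(Y_t\) is a uniformly distributed finite bit string. For \(0\le t\le d\), set
\[
D(d-t):=E(\var(g(X_d)|Y_{t+1},\dots,Y_d)).
\]
Order the inputs from \(Y_d\) to \(Y_1\). \citet{K21} shows that the truncation dimension then satisfies
\begin{equation}\label{eq:dtr}
\dtr\sigma^2=\sum_{t=1}^{d}D(d-t).
\end{equation}
In the ANOVA decomposition of \(g(X_d)\), the number \(\sigma_t^2\) is the total variance of the components that involve only \(Y_1,\dots,Y_t\), while \(D(d-t)\) is that of the components that involve at least one of them. Hence
\begin{equation}\label{eq:CD}
\sigma_t^2\le D(d-t),
\end{equation}
and \(d_q\le\sqrt{d\,\dtr}\). The two dimensions can be far apart. Suppose that \(X_0=1\), that each step changes the sign of the state with probability \(1/4\), and that \(g\) is the identity. Then \(\sigma_t\le2^{t-d}\) and \(D(d-t)=1-4^{-t}\), so that \(d_q\le3\) and \(\dtr\ge3d/4\).

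\subsection{Programs and queries}\label{sub:programs}
A \emph{program} acts on \(d\) registers, each made of finitely many qubits that are initially zero. Let \(\mathcal H_d\) be their joint state space, let \(\mathcal H_t\) be the subspace on which the registers \(t+1,\dots,d\) are zero, and let \(P_t\) be the orthogonal projection on \(\mathcal H_t\). The space \(\mathcal H_0\) is spanned by the initial state \(\psi_0\). Step \(t\) of the program \(G=(G_1,\dots,G_d)\) is a unitary \(G_t\) on the first \(t\) registers. Set \(\psi_t:=G_t\psi_{t-1}\). The goal is to estimate
\[
\mu:=\langle\psi_d,A\psi_d\rangle,
\]
where \(A\) is a known Hermitian operator on \(\mathcal H_d\). Let \(A_d:=A\), and let \(A_{t-1}\) be the restriction of \(P_{t-1}G_t^{-1}A_tG_t\) to \(\mathcal H_{t-1}\). Each \(A_t\) is a Hermitian operator on \(\mathcal H_t\). Define
\begin{equation}\label{eq:sigma}
\sigma_t:=\|(A_t-\mu)\psi_t\|,\qquad \sigma:=\sigma_d.
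\end{equation}

A Markov chain is a program in which register \(t\) holds \((Y_t,X_t)\). The unitary \(G_t\) applies Hadamard gates to the first part of this register and adds \(g_t(X_{t-1},Y_t)\) bitwise to the second part. The operator \(A\) is multiplication by \(g(X_d)\). By backward induction, \(A_t\) is multiplication by the expected payoff of the chain started from \(X_t\) at time \(t\). Thus \eqref{eq:sigma} agrees with \eqref{eq:sigmaClassical}. The inverse of \(G_t\) only uses \(g_t\). It does not involve the time reversal of the chain.

A \emph{query} applies \(G_t\), \(G_t^{-1}\) or the identity to a copy of \(\mathcal H_d\). The choice, including that of \(t\), is read from a control register that may be in superposition. A query is \emph{sequential} if \(t\) and the direction are fixed in advance, and a single qubit controls whether the step is applied. Algorithms use finitely many qubits, and operations that do not depend on \(G\) are not counted. The \emph{error} of an algorithm with output \(\hat\mu\) is \((E((\hat\mu-\mu)^2))^{1/2}\). Implied constants are absolute unless stated otherwise.

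Proposition~\ref{pr:martingale} expresses the martingale property of conditional means.
\begin{proposition}\label{pr:martingale}
Let \(m\) be real, and set \(\delta:=\mu-m\) and \(\xi_t:=(A_t-m)\psi_t\). Then
\begin{equation}\label{eq:martingale}
P_{t-1}G_t^{-1}\xi_t=\xi_{t-1}
\end{equation}
for \(1\le t\le d\). Moreover, \(\langle\psi_t,\xi_t\rangle=\delta\) and \(\|\xi_t\|^2=\sigma_t^2+\delta^2\) for \(0\le t\le d\), and \(0=\sigma_0\le\sigma_1\le\cdots\le\sigma_d\).
\end{proposition}
\begin{proof}
The definition of \(A_{t-1}\) gives \eqref{eq:martingale}. Taking the inner product with \(\psi_{t-1}\) shows that \(\langle\psi_t,\xi_t\rangle\) does not depend on \(t\), and so equals \(\delta\). Thus \(\xi_t\) is the sum of the orthogonal vectors \((A_t-\mu)\psi_t\) and \(\delta\psi_t\). As \(\mathcal H_0\) is a line, \(\sigma_0=0\). Monotonicity follows from \eqref{eq:martingale} with \(m=\mu\).
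\end{proof}

\subsection{Reminder on quantum estimation}\label{sub:reminder}
Three standard tools will be used. First, if a unitary multiplies a given state by \(z\), a Hadamard test makes one controlled call to the unitary and returns a random sign with mean \({\rm Re}\,z\), or one with mean \({\rm Im}\,z\). The state is unchanged. By Hoeffding's inequality, \(O(k)\) tests estimate \(z\) within \(1/4\) with probability at least \(1-2^{-k}\), for \(k\ge1\).

Second, amplitude estimation \citep{BHMT}, followed by a median, estimates the acceptance probability of a circuit within \(\eta\), with probability at least \(1-p\), using \(O(\eta^{-1}\ln(1/p))\) calls to the circuit and its inverse, for \(0<\eta,p\le1/2\).

The third tool is optimal phase estimation \citep{BDM}. The largest eigenvalue of a path with \(2N+1\) vertices is \(2\cos(\pi/(2N+2))\). Hence, for real \(c_{-N},\dots,c_N\),
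\begin{equation}\label{eq:path}
\sum_{j=-N}^{N-1}c_jc_{j+1}\le\cos\Big(\frac{\pi}{2N+2}\Big)\sum_{j=-N}^Nc_j^2,
\end{equation}
with equality for the unit vector \((c_j)\) proportional to \(\cos(\pi j/(2N+2))\). Given a unitary \(W\), prepare this vector in a control register, apply \(W^j\) when the register holds \(j\), and measure the register in the Fourier basis of order \(2N+2\). On an eigenvector of \(W\) with eigenvalue \(e^{\ii\theta}\), the measured angle \(\hat\theta\) satisfies \(E(e^{\ii(\hat\theta-\theta)})=\sum_jc_jc_{j+1}\). Therefore
\begin{equation}\label{eq:phase}
E((\sin\hat\theta-\sin\theta)^2)\le E(|e^{\ii\hat\theta}-e^{\ii\theta}|^2)\le\Big(\frac{\pi}{2N+2}\Big)^2.
\end{equation}
On a general state, the distribution of \(\hat\theta\) is the corresponding mixture over the eigenvectors.

\section{The quantum algorithm}\label{se:alg}
The walk acts on an orthogonal sum of spaces called \emph{ports}. The ports \(t^-\) and \(t^+\) are two copies of \(\mathcal H_t\), placed just before and just after step \(t\). All ports share one workspace \(\mathcal H_d\). Each port has a flag qubit, and a vector lies in a port when the flag of that port is the only one set. An operator defined on some ports acts as the identity on the others.

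Fix a real number \(m\), a starting time \(r\in\{0,\dots,d-1\}\), and positive weights \(v_r,\dots,v_d\). Define the following unitaries.
\begin{itemize}
\item For \(r<t\le d\), \(R_t\) acts on the ports \((t^-,t^+)\) by \(R_t(x,y):=(G_t^{-1}y,G_tx)\).
\item For \(r\le t<d\), \(J_t\) acts on the ports \((t^+,(t+1)^-)\). It fixes the subspace
\[
M_t:=\{(\sqrt{v_t}\,x,\sqrt{v_{t+1}}\,x):x\in\mathcal H_t\}
\]
pointwise, and multiplies its orthogonal complement by \(-1\).
\item \(J_d:=(v_d-\ii(A-m))(v_d+\ii(A-m))^{-1}\) acts on the port \(d^+\).
\end{itemize}
The \(J_t\)'s do not depend on \(G\). The \(R_t\)'s act on disjoint pairs of ports, and so their product \(R\) costs a single query. With \(\delta\) and \(\xi_t\) as in Proposition~\ref{pr:martingale}, set
\[
\alpha_t:=\sqrt{v_t}\,\psi_t+\frac{\ii\xi_t}{\sqrt{v_t}},\qquad
\beta_t:=\sqrt{v_t}\,\psi_t-\frac{\ii\xi_t}{\sqrt{v_t}},\qquad
\lambda_t:=v_t+\frac{\sigma_t^2+\delta^2}{v_t}.
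\]
Since \(\langle\psi_t,\xi_t\rangle\) is real, \(\|\alpha_t\|^2=\|\beta_t\|^2=\lambda_t\). Lemma~\ref{le:identity} shows that each of the unitaries exchanges the \(\alpha\)'s and the \(\beta\)'s.
\begin{lemma}\label{le:identity}
We have \(J_d\alpha_d=\beta_d\) and, for \(r<t\le d\),
\[
J_{t-1}(\alpha_{t-1},G_t^{-1}\beta_t)=(\beta_{t-1},G_t^{-1}\alpha_t),\qquad
R_t(G_t^{-1}\alpha_t,\beta_t)=(G_t^{-1}\beta_t,\alpha_t).
\]
\end{lemma}
\begin{proof}
The relations for \(J_d\) and \(R_t\) follow from the definitions. Write \((\alpha_{t-1},G_t^{-1}\beta_t)=x+\ii y\), where
\[
x=(\sqrt{v_{t-1}}\,\psi_{t-1},\sqrt{v_t}\,\psi_{t-1}),\qquad
y=\Big(\frac{\xi_{t-1}}{\sqrt{v_{t-1}}},-\frac{G_t^{-1}\xi_t}{\sqrt{v_t}}\Big).
\]
The vector \(x\) belongs to \(M_{t-1}\) and, by \eqref{eq:martingale}, \(y\) is orthogonal to \(M_{t-1}\). Thus \(J_{t-1}(x+\ii y)=x-\ii y=(\beta_{t-1},G_t^{-1}\alpha_t)\).
\end{proof}

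Let \(\varphi(x):=(1-\ii x)/(1+\ii x)\). For \(x,y\in[-1,1]\),
\begin{equation}\label{eq:cayley}
|\varphi(x)-\varphi(y)|=\frac{2|x-y|}{\sqrt{(1+x^2)(1+y^2)}}\ge|x-y|.
\end{equation}
Lemma~\ref{le:repeat} builds a unitary that approximately multiplies \(\psi_r\), placed in the port \(r^+\), by \(\varphi(\delta/v_r)\). The doubling used in its proof is a recursive form of the implementation of transducers in \citet{BJY}.
\begin{lemma}\label{le:repeat}
Let \(1\le n_{r+1}\le\cdots\le n_d\) be powers of two. There is a circuit \(T\), made of \(n_t\) calls to each of \(R_t\) and \(J_{t-1}\) for \(r<t\le d\), of \(n_d\) calls to \(J_d\), and of \(O(n_d)\) two-qubit gates, such that
\begin{equation}\label{eq:repeat}
\|T\psi_r-\varphi(\delta/v_r)\psi_r\|\le\frac{2\sigma_r}{v_r}+2\bigg(\frac2{v_r}\sum_{t=r+1}^d\frac{\lambda_t}{n_t}\bigg)^{1/2}.
\end{equation}
If all the \(n_t\)'s are equal to \(n\), then \(T\) can be implemented with \(n\) queries.
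\end{lemma}
\begin{proof}
Suppose that a unitary \(V\) satisfies \(V(\alpha+\zeta)=\beta+\zeta\), where \(\alpha\) and \(\beta\) lie in one port and \(\zeta\) lies in the other ports. Add a spare copy of the first port. On the first port and its copy, let \(H(x,y):=(x+y,x-y)/\sqrt2\) and \(F(x,y):=(y,x)\). These are two-qubit gates on the flags. The \emph{double} of \(V\) at this port is \(HVFVH\). Its five factors act successively as follows:
\begin{align*}
(\alpha,0)+\frac{\zeta}{\sqrt2}
&\mapsto\frac{(\alpha,\alpha)+\zeta}{\sqrt2}
\mapsto\frac{(\beta,\alpha)+\zeta}{\sqrt2}
\mapsto\frac{(\alpha,\beta)+\zeta}{\sqrt2}\\
&\mapsto\frac{(\beta,\beta)+\zeta}{\sqrt2}
\mapsto(\beta,0)+\frac{\zeta}{\sqrt2}.
\end{align*}
Thus the double calls \(V\) twice and satisfies the same relation as \(V\), with \(\zeta/\sqrt2\) in place of \(\zeta\).

Set \(n_r:=1\) and \(T_d:=J_d\). For \(t=d,\dots,r+1\), let \(T_{t-1}\) be obtained by doubling \(R_tT_tJ_{t-1}\) at the port \((t-1)^+\) a total of \(\log_2(n_t/n_{t-1})\) times. Then \(T:=T_r\) makes the stated numbers of calls. The calls to doubles are the internal nodes of a binary tree with \(n_d\) leaves, and so they use at most \(3n_d\) two-qubit gates.

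We show by backward induction that there is a vector \(\zeta_t\), lying in the ports used by \(T_t\) other than \(t^+\), such that
\begin{equation}\label{eq:catalyst}
T_t(\alpha_t+\zeta_t)=\beta_t+\zeta_t,\qquad\|\zeta_t\|^2=2n_t\sum_{u=t+1}^d\frac{\lambda_u}{n_u},
\end{equation}
where \(\alpha_t\) and \(\beta_t\) lie in \(t^+\). For \(t=d\), take \(\zeta_d=0\). Given \(\zeta_t\), let \(\zeta\) be the sum of \(\zeta_t\) and of \((G_t^{-1}\beta_t,\alpha_t)\), placed in \((t^-,t^+)\). By Lemma~\ref{le:identity} and \eqref{eq:catalyst}, \(R_tT_tJ_{t-1}\) maps \(\alpha_{t-1}+\zeta\) to \(\beta_{t-1}+\zeta\). As \(\|\zeta\|^2=2\lambda_t+\|\zeta_t\|^2\), the vector \(\zeta_{t-1}:=\sqrt{n_{t-1}/n_t}\,\zeta\) has the required properties.

Let \(c:=(v_r+\ii\delta)/\sqrt{v_r}\). Both \(\alpha_r-c\psi_r\) and \(\beta_r-\bar c\psi_r\) have norm \(\sigma_r/\sqrt{v_r}\). By \eqref{eq:catalyst},
\[
\|cT\psi_r-\bar c\psi_r\|\le\frac{2\sigma_r}{\sqrt{v_r}}+2\|\zeta_r\|.
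\]
Dividing by \(|c|\ge\sqrt{v_r}\) gives \eqref{eq:repeat}. If all the \(n_t\)'s equal \(n\), doubling takes place only at the port \(r^+\). Then \(T\) makes \(n\) calls to \(RJ_d\cdots J_r\), each of which costs one query.
\end{proof}

The algorithm uses the following information on the program.
\begin{description}
\item[Assumption 1 (A1).] Positive numbers \(w_1,\dots,w_d\) are given such that
\[
\sum_{t=1}^d\frac{\sigma_t^2}{w_t}\le S:=\sum_{t=1}^dw_t.
\]
\end{description}
A1 holds whenever \(w_t\ge\sigma_t\) for all \(t\). Upper bounds that vanish can be replaced by arbitrarily small positive ones. Theorem~\ref{th:upper} shows that the number of queries is then linear in \(S/\epsilon\), and that the \(d\) steps of the program are paid for only a constant number of times. As in \citet{K21}, the unessential early steps are simulated once and then kept fixed.
\begin{theorem}\label{th:upper}
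Suppose that A1 holds, and let \(\epsilon>0\). There is an algorithm with error at most \(\epsilon\) that makes \(O(d+S/\epsilon)\) queries. It runs the whole program forwards \(O(1)\) times. All its other queries concern the last \(O(S/\epsilon)\) steps.
\end{theorem}
\begin{proof}
It suffices to reach error \(O(\epsilon)\). By the Cauchy--Schwarz inequality and A1,
\begin{equation}\label{eq:sumS}
\sigma_1+\cdots+\sigma_d\le S.
\end{equation}
Let \(N:=S/\epsilon\). Let \(k_0\) be the largest integer \(k\ge1\) with \(2^{3k/4}\le N\), and \(k_0:=0\) if there is none. The algorithm calculates estimates \(m_{k_0},\dots,m_0\). Call \(m_k\) \emph{good} if \(|m_k-\mu|\le2^k\epsilon\).

The estimate \(m_{k_0}\) is obtained by running the program and measuring \(A\). It has mean \(\mu\) and standard deviation \(\sigma\le S<2^{3(k_0+1)/4}\epsilon\). By Chebyshev's inequality,
\begin{equation}\label{eq:initial}
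\Pr(|m_{k_0}-\mu|>2^j\epsilon)\le3\cdot2^{-j/2}\quad\text{for }j\ge k_0.
\end{equation}
A second run prepares \(\psi_d\) in the port \(d^+\). This one copy is used in all the stages \(k=k_0,\dots,1\).

In stage \(k\), set \(\Delta:=2^k\epsilon\), \(\ell:=\min(d,\lfloor2^{-3k/4}N\rfloor)\) and \(r:=d-\ell\). Note that \(\ell\ge1\), and that \(\ell\) does not decrease from one stage to the next. If \(r\ge1\), then \((\ell+1)\sigma_r\le S\) by \eqref{eq:sumS} and monotonicity. If \(r=0\), then \(\sigma_r=0\). In both cases,
\begin{equation}\label{eq:stage}
\sigma_r\le2^{-k/4}\Delta,\qquad\ell\Delta\le2^{k/4}S.
\end{equation}
The stage starts by undoing steps down to time \(r\). Step \(t\) is undone by applying \(R_t\) and then exchanging the port \((t-1)^+\) with the subspace \(\mathcal H_{t-1}\) of the port \(t^-\). This unitary maps \(\psi_t\) in \(t^+\) to \(\psi_{t-1}\) in \((t-1)^+\). Over all stages, at most \(N\) steps are undone.

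Next, build \(T\) from Lemma~\ref{le:repeat} with \(m=m_k\), \(v_r=\Delta\), and \(v_t=w_t+\Delta\) for \(t>r\). Take all the \(n_t\)'s equal to the least power of two \(n\ge2^{-k/4}N\). If \(m_k\) is good, then \(|\delta|\le\Delta\), and
\[
\sum_{t=r+1}^d\lambda_t\le\sum_{t=r+1}^d\Big(w_t+\frac{\sigma_t^2}{w_t}+2\Delta\Big)\le4\cdot2^{k/4}S\le4\cdot2^{-k/2}n\Delta.
\]
Together with \eqref{eq:repeat} and \eqref{eq:stage}, this gives
\begin{equation}\label{eq:gentle}
\|T\psi_r-\varphi(\delta/\Delta)\psi_r\|\le8\cdot2^{-k/4}.
\end{equation}
Perform the \(O(k)\) Hadamard tests of Section~\ref{sub:reminder} on \(T\), and let \(\hat z\) be the resulting estimate. Choose \(x\in[-1,1]\) that minimizes \(|\varphi(x)-\hat z|\), and set \(m_{k-1}:=m_k+x\Delta\). The tests of stage \(k\) cost \(O(k2^{-k/4}N)\) queries. The sum over \(k\) is \(O(N)\).

We now bound the error. Fix \(0\le j\le k_0\). For the analysis, halt the algorithm when \(m_j\) has been calculated, or earlier if an estimate is not good. Compare it with an ideal algorithm, halted in the same way, in which each \(T\) is replaced by the scalar \(\varphi(\delta/\Delta)\). In stage \(k\) of the ideal algorithm, \(|\hat z-\varphi(\delta/\Delta)|\le1/4\) with probability at least \(1-2^{-k}\). In that event \(|x-\delta/\Delta|\le1/2\) by \eqref{eq:cayley}, and so \(m_{k-1}\) is good. By \eqref{eq:initial}, the ideal algorithm meets an estimate that is not good with probability \(O(2^{-j/2})\).

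Defer all measurements to the end. Whenever the ideal algorithm performs a test, its workspace is exactly \(\psi_r\) and the current estimate is good. Replace the scalars by the circuits \(T\) one call at a time, starting from the last call. By \eqref{eq:gentle}, each replacement in stage \(k\) changes the final state by at most \(8\cdot2^{-k/4}\) in norm. The two final states are thus at distance \(O(\sum_{k>j}k2^{-k/4})=O(2^{-j/5})\). Hence, in the actual algorithm, \(m_j\) fails to be good with probability \(O(2^{-j/5})\).

We always have \(|m_0-m_j|\le2^{j+1}\epsilon\). Using \eqref{eq:initial} when \(j>k_0\), it follows that
\[
\Pr(|m_0-\mu|>3\cdot2^j\epsilon)=O(2^{-j/5})\quad\text{for all }j\ge0.
\]
Output the median of \(21\) independent copies of \(m_0\). Its deviation from \(\mu\) exceeds \(3\cdot2^j\epsilon\) only if the same is true of \(11\) copies, which has probability \(O(2^{-11j/5})\). As \(\sum_j4^j2^{-11j/5}\) is finite, the error of the median is \(O(\epsilon)\).
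\end{proof}

\subsection{Sequential queries}
A query with \(t\) in superposition must address the registers of step \(t\) in superposition. Without quantum random access memory, this can take many gates. This section avoids such queries by running different parts of the program at different rates.

For \(0\le l\le\log_2d\), let \(I_l\) be the set of steps \(t\ge1\) such that \(2^l\le d+1-t<2^{l+1}\). Given \(0<s_1\le\cdots\le s_d\), set \(\bar s_l:=s_{d+1-2^l}\) and
\[
S':=\Big(\sum_{l}\sqrt{2^l\bar s_l}\Big)^2.
\]
By monotonicity, \(\sum_ts_t\le\sum_l2^l\bar s_l\le2\sum_ts_t\). Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Sprime}
\sum_{t=1}^ds_t\le S'\le2(1+\log_2d)\sum_{t=1}^ds_t.
\end{equation}
\begin{theorem}\label{th:sequential}
Suppose that numbers \(0<s_1\le\cdots\le s_d\) with \(s_t\ge\sigma_t\) are given, and let \(\epsilon>0\). There is an algorithm with error at most \(\epsilon\) that makes \(Q=O(d+S'/\epsilon)\) sequential queries. If each register has at most \(b\ge1\) qubits, its other quantum operations are \(O(bQ)\) gates on at most three qubits or single-qubit measurements, \(O(Q)\) controlled calls to unitaries of the form \(J_d\), and \(O(1)\) measurements of \(A\).
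\end{theorem}
For a Markov chain, \(J_d\) is a phase rotation by an angle calculated from \(g(X_d)\).
\begin{proof}
Follow the proof of Theorem~\ref{th:upper} with \(S'\) in place of \(S\). By \eqref{eq:Sprime}, the bounds \eqref{eq:sumS}--\eqref{eq:stage} still hold. Only the circuit \(T\) of stage \(k\) is changed.

Merge the steps of \(I_l\cap\{r+1,\dots,d\}\), and their registers, into a single step, for each \(l\) with \(2^l\le\ell\). This does not change \(\psi_t\), \(A_t\) or \(\sigma_t\) at the ends of the merged steps. Give the merged step \(l\) the weight \(\bar v_l:=\bar s_l+\Delta\), and keep \(v_r=\Delta\). If \(m_k\) is good, the number \(\lambda\) of this step is at most \(2\bar v_l\). Let
\[
Z:=\sum_{l:2^l\le\ell}\sqrt{2^l\bar v_l}.
\]
By \eqref{eq:stage}, \(Z^2=O(S'+\ell\Delta)=O(2^{k/4}S')\). Let \(\bar n_l\) be the least power of two such that
\[
\bar n_l\ge\frac{2^{k/2}Z}{\Delta}\sqrt{\frac{\bar v_l}{2^l}}.
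\]
The right-hand side is at least \(1\) and decreases with \(l\). Thus the \(\bar n_l\)'s are nondecreasing in time, and can be used in Lemma~\ref{le:repeat}. As \(\sum_l\bar v_l/\bar n_l\le2^{-k/2}\Delta\), the bound \eqref{eq:gentle} holds. The operator \(R_t\) of the merged step \(l\) costs at most \(2^{l+1}\) sequential queries. The cost of \(T\) is therefore at most
\[
\sum_l2^{l+1}\bar n_l\le\frac{4\cdot2^{k/2}Z^2}{\Delta}=O(2^{-k/4}S'/\epsilon),
\]
as before. The rest of the analysis is unchanged.

Finally, the reflection that precedes a merged step tests whether the registers of that step are zero. If so, it applies a fixed gate to two flags. Otherwise, it changes the sign when the second flag is set. This takes \(O(b)\) gates for each query made by the corresponding call to \(R_t\). The exchanges used to undo steps are implemented in the same way.
\end{proof}

\subsection{The asymptotic constant}
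Theorem~\ref{th:constant} shows that A1 is not needed asymptotically, and gives the constant in the error. It uses general queries. Write \(\err_n(G)\) for the error on the program \(G\) of the \(n\)-th algorithm of a sequence.
\begin{theorem}\label{th:constant}
Fix \(d\), the registers and \(A\). There is a sequence of algorithms, the \(n\)-th of which makes at most \(n\) queries, such that
\[
n\,\err_n(G)\le\pi\sum_{t=1}^d\sigma_t(G)+o(1)
\]
as \(n\) goes to infinity, uniformly over all programs \(G\).
\end{theorem}
\begin{proof}
By scaling, assume that \(\|A\|\le1\). Fix \(\kappa\in(0,1]\). We prove the bound with an extra term \(\pi d\kappa/2\). The theorem follows by letting \(\kappa\) go to \(0\) sufficiently slowly with \(n\). In this proof, implied constants may depend on \(\kappa\), \(d\), the registers and \(A\), but not on \(G\). Set \(\eta:=n^{-2/3}\).

\emph{Pilot estimates.} The number \((1+\mu)/2\) is the acceptance probability of a circuit with \(d\) queries. The number \(\sigma_t^2+\mu^2=\|P_tG_{t+1}^{-1}\cdots G_d^{-1}A\psi_d\|^2\) is the acceptance probability of a circuit with at most \(2d\) queries, because \(A\) is a block of a known unitary. With \(O(\eta^{-1}\ln n)\) queries, amplitude estimation thus yields \(m\in[-1,1]\) and \(\hat\sigma_t\in[0,1]\) such that, with probability at least \(1-n^{-3}\),
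\begin{equation}\label{eq:pilot}
|\mu-m|\le\eta,\qquad|\hat\sigma_t^2-\sigma_t^2|\le\eta\quad\text{for }1\le t\le d.
\end{equation}
Assume \eqref{eq:pilot} for now. Set \(v_t:=\hat\sigma_t+\kappa\) and \(\Lambda:=\sum_{t=1}^d(v_t+\hat\sigma_t^2/v_t)\). The algorithm knows \(\Lambda\), and
\begin{equation}\label{eq:Lambda}
\sum_{t=1}^d\lambda_t=\Lambda+O(\eta),\qquad\Lambda\le2\sum_{t=1}^d\sigma_t+d\kappa+o(1).
\end{equation}

\emph{The closed walk.} Use only the ports \(t^-\) and \(t^+\) with \(1\le t\le d\). Redefine \(J_0\) as the reflection of the port \(1^-\) that fixes \(\psi_0\) and negates its orthogonal complement. Let \(J:=J_d\cdots J_0\), \(R:=R_1\cdots R_d\) and \(W:=RJ\). As \(W^{-1}=J^{-1}R\), a controlled choice between \(W\), \(W^{-1}\) and the identity costs one query. Let \(\zeta\) be the vector with components \((G_t^{-1}\beta_t,\alpha_t)\) in \((t^-,t^+)\). We have \(J_0G_1^{-1}\beta_1=G_1^{-1}\alpha_1-2\ii\delta\psi_0/\sqrt{v_1}\). By Lemma~\ref{le:identity},
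\begin{equation}\label{eq:closed}
W\zeta=\zeta-\frac{2\ii\delta}{\sqrt{v_1}}\,\psi_1,
\end{equation}
where \(\psi_1\) lies in the port \(1^+\).

If \(m=\mu\), the eigenvalue \(1\) of \(W\) is simple, for any positive weights. Indeed, let \(z\) be a fixed vector, with components \((G_t^{-1}y_t,x_t)\). Then \(Jz=Rz\) has components \((G_t^{-1}x_t,y_t)\). The vector \(z+Jz\) is fixed by each of the reflections \(J_0,\dots,J_{d-1}\). By induction on \(t\), there is a scalar \(c\) such that \(x_t+y_t=2c\sqrt{v_t}\,\psi_t\) for all \(t\). After subtracting \(c\zeta\) from \(z\), we have \(y_t=-x_t\), and so \(Jz=-z\). Since \(-1\) is not an eigenvalue of \(J_d\), it follows that \(x_d=0\). If \(x_{t+1}=0\), then \((x_t,0)\) is orthogonal to \(M_t\), and so \(x_t=0\). Thus \(z=0\).

The second smallest singular value of \(W-I\) is continuous in \((G,v,m)\), and is positive when \(m=\mu\). The set of programs is compact, and \(v\in[\kappa,2]^d\). Hence, for large \(n\), this singular value is at least a constant \(\rho>0\) whenever \eqref{eq:pilot} holds. Let \(e^{\ii\theta}\) be the eigenvalue of \(W\) closest to \(1\), with unit eigenvector \(z\). All other eigenvalues are at distance at least \(\rho\) from \(1\). By \eqref{eq:closed}, the component of \(\zeta\) orthogonal to \(z\) has norm \(O(\eta)\). As \(\|\zeta\|^2=2\sum_t\lambda_t\), \eqref{eq:Lambda} and \eqref{eq:closed} give
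\[
e^{\ii\theta}=\frac{\langle\zeta,W\zeta\rangle}{\|\zeta\|^2}+O(\eta^2)=1-\frac{\ii\delta}{\Lambda}+O(\eta^2).
\]
In particular,
\begin{equation}\label{eq:theta}
\delta=-\Lambda\sin\theta+O(\eta^2).
\end{equation}

\emph{Preparing the eigenvector.} Place \(\psi_0\) in the port \(1^-\). Its inner product with \(\zeta\) has modulus at least \(\sqrt\kappa\), and so its inner product with \(z\) is bounded away from \(0\) for large \(n\). Let \(q:=\lceil\sqrt n\rceil\). Apply \(W^j\) with \(j\) in uniform superposition over \(\{0,\dots,q-1\}\), and test whether the register holding \(j\) is still in that superposition. On success, the state is multiplied by \(q^{-1}\sum_{j<q}W^j\). This operator multiplies \(z\) by \(1+o(1)\), because \(q\eta\) goes to \(0\). It multiplies the other eigenvectors by numbers of modulus at most \(2/(q\rho)\). Thus the success probability is bounded away from \(0\) and, on success, the other eigenvectors have total weight \(O(1/n)\). Make up to \(\lceil\ln^2n\rceil\) attempts. With probability \(O(1/n)\) they all fail, and the algorithm then outputs \(m\).

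\emph{The estimate.} So far, \(o(n)\) queries have been made. Use the remaining \(N=n-o(n)\) queries for the phase estimation of Section~\ref{sub:reminder}. Output \(m+\hat\delta\), where \(\hat\delta\) is the point of \([-\eta,\eta]\) closest to \(-\Lambda\sin\hat\theta\). On the eigenvector \(z\), \eqref{eq:phase} and \eqref{eq:theta} show that the error is at most
\[
\frac{\pi\Lambda}{2N+2}+O(n^{-4/3}).
\]
A failed preparation and the other eigenvectors add \(O(\eta^2/n)\) to the mean square error. The failure of \eqref{eq:pilot} adds \(O(n^{-3})\). Both terms are \(o(n^{-2})\), and \eqref{eq:Lambda} concludes the proof.
\end{proof}

\section{The lower bounds}\label{se:lower}
Theorem~\ref{th:local} shows that the constant in Theorem~\ref{th:constant} is locally optimal at every program. The reason is that rotating every step by an angle \(x\) can change \(\mu\) by about \(2x\sum_t\sigma_t\). The second half of the proof is the argument of \citet{GDWB}, written for trigonometric polynomials.
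\begin{theorem}\label{th:local}
Fix \(d\), the registers and \(A\). Let \(G\) be a program and let \(\mathcal N\) be a neighbourhood of \(G\) in the set of all programs. For any sequence of algorithms, the \(n\)-th of which makes at most \(n\) queries,
\[
\liminf_{n\to\infty}\ n\sup_{G'\in\mathcal N}\err_n(G')\ge\pi\sum_{t=1}^d\sigma_t(G).
\]
\end{theorem}
\begin{proof}
Assume that the right-hand side is positive. If \(\sigma_t>0\), then \(\psi_t^\perp:=(A_t-\mu)\psi_t/\sigma_t\) is a unit vector orthogonal to \(\psi_t\). Let \(G_t(x)\) be \(G_t\) followed by the rotation of the first \(t\) registers by the angle \(x\) in the plane of these two vectors, from \(\psi_t\) towards \(\psi_t^\perp\). If \(\sigma_t=0\), let \(G_t(x):=G_t\). Let \(\mu(x)\) be the mean of the program \(G(x)\). Varying step \(t\) alone changes the mean at the rate \(2\,{\rm Re}\langle\psi_t^\perp,A_t\psi_t\rangle=2\sigma_t\). Hence \(\mu'(0)=2\sum_t\sigma_t\).

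Choose \(h\in(0,\pi)\) so small that \(G(x)\in\mathcal N\) for \(|x|\le h\), and that \(c_h:=\min_{|x|\le h}\mu'(x)\) is positive. Given the output \(\hat\mu\) of the \(n\)-th algorithm, let \(\hat x\in[-h,h]\) minimize \(|\mu(\hat x)-\hat\mu|\). For \(|x|\le h\),
\begin{equation}\label{eq:invert}
(\hat\mu-\mu(x))^2\ge c_h^2(\hat x-x)^2\ge c_h^2(2-2\cos(\hat x-x)).
\end{equation}

Defer all measurements. The entries of a query to \(G(x)\) are trigonometric polynomials in \(x\) of degree at most \(1\). The final state \(\Psi(x)\) is thus a vector-valued trigonometric polynomial of degree at most \(n\). Let \(q:=\lceil\sqrt n\rceil\) and \(N:=n+q\). Let \(p(x)\) be the positive multiple of \((1+\cos x)^q\) with \(\int_{-\pi}^\pi p(x)^2\,dx=1\). The integral of \(p^2\) outside \([-h,h]\) is exponentially small in \(q\), and so is \(o(n^{-2})\).

Consider an outcome of the final measurement, with projection \(\Pi\) and estimate \(\hat x\). Write \(p(x)\Pi\Psi(x)=\sum_{|j|\le N}e^{\ii jx}F_j\). By \eqref{eq:path} and Parseval's identity,
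\begin{align*}
\int_{-\pi}^\pi\cos(\hat x-x)\,p(x)^2\|\Pi\Psi(x)\|^2\,dx
&\le2\pi\sum_{j=-N}^{N-1}\|F_j\|\,\|F_{j+1}\|\\
&\le\cos\Big(\frac\pi{2N+2}\Big)\int_{-\pi}^\pi p(x)^2\|\Pi\Psi(x)\|^2\,dx.
\end{align*}
Sum over the outcomes, and let \(E_x\) denote the expectation when the program is \(G(x)\). This gives
\[
\int_{-\pi}^\pi E_x(2-2\cos(\hat x-x))\,p(x)^2\,dx\ge2-2\cos\Big(\frac\pi{2N+2}\Big)=\frac{\pi^2+o(1)}{4n^2}.
\]
The values \(|x|>h\) contribute \(o(n^{-2})\) to the integral. By \eqref{eq:invert}, the lower limit in the theorem is at least \(\pi c_h/2\). It remains to let \(h\) go to \(0\).
\end{proof}

The programs \(G(x)\) need not be classical chains, even if \(G\) is, and Theorem~\ref{th:local} makes no claim about the best constant among classical chains only. Theorem~\ref{th:minimax} concerns classical chains and is not asymptotic. Its first part constrains \(D\), which by \eqref{eq:CD} is more restrictive than constraining the \(\sigma_t\)'s. Its second part gives the price of knowing only their sum. A similar factor arises in quantum search with unknown running times \citep{AKV}.
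\begin{theorem}\label{th:minimax}
Let \(\epsilon>0\). Consider an algorithm that makes at most \(Q\) queries and has error at most \(\epsilon\) on every Markov chain in a class, whatever its finite state space and payoff.
\begin{enumerate}
\item Let \(0\le s_1\le\cdots\le s_d\). If the class is defined by \(D(d-t)\le s_t^2\) for \(1\le t\le d\), then
\[
Q\ge\frac1{36}\Big(d+\frac1\epsilon\sum_{t=1}^ds_t\Big).
\]
\item Let \(d\ge2\) and \(B\ge8d\epsilon\). If the class is defined by \(\sum_t\sigma_t\le B\), then \(Q=\Omega(\sqrt{\ln d}\,B/\epsilon)\).
\end{enumerate}
\end{theorem}
\begin{proof}
Both parts use the following chains. Take disjoint intervals of steps and, for each interval \(I\), a power of two \(k_I\ge1\). The hidden input consists of signs \(z_{t,j}\in\{-1,1\}\), for \(t\in I\) and \(1\le j\le k_I\). Set \(\chi_{I,j}:=\prod_{t\in I}z_{t,j}\). At the first step of \(I\), the chain draws a uniform index \(K_I\in\{1,\dots,k_I\}\) and starts a product at \(1\). At each step \(t\in I\), it multiplies this product by \(z_{t,K_I}\). The state retains all indices and products, and steps outside the intervals leave it unchanged. Thus \(X_d\) contains the signs \(\chi_{I,K_I}\).

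Each value of \(g_t\) depends on at most one hidden sign, whose address is determined by \(t\) and the arguments of \(g_t\). A query to the chain can therefore be simulated by two quantum queries to \(z\), one to read this sign and one to erase it. The payoffs below are sums of one term for each interval. These terms are independent, and so
\begin{equation}\label{eq:additive}
\sigma_t^2=D(d-t)=\text{the total variance of the terms whose interval starts by time }t.
\end{equation}
By Chebyshev's inequality, \(|\hat\mu-\mu|<2\epsilon\) with probability at least \(3/4\).

\emph{Part 1.} Let \(k_t\) be the largest power of two not exceeding \(\max(1,s_t/(4\epsilon))\). Take the maximal intervals on which \(k_t\) is constant, with \(k_I\) equal to this constant. Let
\[
g(X_d):=2\epsilon\sum_Ik_I\chi_{I,K_I},\quad\text{so that}\quad\mu=2\epsilon\sum_I\sum_{j=1}^{k_I}\chi_{I,j}.
\]
If \(k_t=1\), then \(D(d-t)=0\) by \eqref{eq:additive}. Otherwise, since the \(k_I\)'s are distinct powers of two, \(D(d-t)\le(16/3)\epsilon^2k_t^2\le s_t^2\). The chain thus belongs to the class for every \(z\).

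The possible values of \(\mu\) are \(4\epsilon\) apart. With probability at least \(3/4\), the algorithm therefore finds the number of negative \(\chi_{I,j}\)'s, and hence the product of all the \(\sum_tk_t\) hidden signs. A quantum algorithm that computes the parity of \(M\) bits with probability at least \(2/3\) on every input makes at least \(M/2\) queries \citep{Beals}. Thus \(4Q\ge\sum_tk_t\). As \(k_t\ge\max(1,s_t/(8\epsilon))\), we have \(9k_t\ge1+s_t/\epsilon\), and the bound follows.

\emph{Part 2.} Let \(L:=\lfloor\log_2(d+1)\rfloor\), and take the intervals \(I_0,\dots,I_{L-1}\) of Section~\ref{se:alg}. The interval \(I_l\) has \(2^l\) steps. Let \(q\) be the largest power of two not exceeding \(B/(8\epsilon)\). As \(2^l\le d\le B/(8\epsilon)\), we have \(q\ge2^l\). Set \(k_{I_l}:=(q/2^l)^2\) and
\[
g(X_d):=4\epsilon\sum_Ik_I\,{\bf1}\{\chi_{I,K_I}=-1\}.
\]
Consider only the inputs for which at most one \(\chi_{I,j}\) is negative. If there is none, the payoff is \(0\). If there is one, with \(I=I_l\), then \(\mu=4\epsilon\) and \(\sigma\le4\epsilon q/2^l\). In this case, by \eqref{eq:additive}, fewer than \(2^{l+1}\) of the \(\sigma_t\)'s are nonzero, and \(\sum_t\sigma_t\le8\epsilon q\le B\). Hence the algorithm distinguishes the two cases with probability at least \(3/4\).

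We use the spectral adversary bound \citep{BSS}. Let \(\Gamma\) be a nonzero nonnegative symmetric matrix, indexed by the allowed inputs, that vanishes on pairs with the same answer. Let \(\Gamma_a\) keep the entries of \(\Gamma\) for the pairs that differ at the address \(a\). Then any bounded-error algorithm makes \(\Omega(\|\Gamma\|/\max_a\|\Gamma_a\|)\) queries.

Let the entry of \(\Gamma\) be \(1\) for two allowed inputs that differ in exactly one sign, and \(0\) otherwise. Such inputs have different answers. Each \(\Gamma_a\) is the adjacency matrix of a matching, and has norm at most \(1\). The inputs with no negative product form a set of the same size as those whose only negative product is \(\chi_{I_l,j}\). Each input of the second set has \(2^l\) neighbours in the first. Applying \(\Gamma\) to the indicator of the first set shows that
\[
\|\Gamma\|^2\ge\sum_{l=0}^{L-1}k_{I_l}4^l=Lq^2.
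\]
As \(q>B/(16\epsilon)\), this completes the proof.
\end{proof}

\section{Time-varying Markov chains}\label{se:examples}
The \emph{complexity} of a class of Markov chains is the least number of queries with which some algorithm has error at most \(\epsilon\) on the whole class. Corollary~\ref{cor:chains} determines it for three classes. The first, after rescaling the payoff, contains the finite chains that satisfy the coupling assumption A2 of \citet{K21}.
\begin{corollary}\label{cor:chains}
Let \(d\ge2\), \(\epsilon>0\), \(B>0\) and \(\gamma\le0\).
\begin{enumerate}
\item The chains with \(\sigma_{d-j}^2\le(j+1)^\gamma\) for \(0\le j<d\) have complexity
\[
\begin{cases}
\Theta(d+\epsilon^{-1})&\text{if }\gamma<-2,\\
\Theta(d+\ln(d)\epsilon^{-1})&\text{if }\gamma=-2,\\
\Theta(d+d^{1+\gamma/2}\epsilon^{-1})&\text{if }\gamma>-2,
\end{cases}
\]
with constants that depend only on \(\gamma\). If \(\gamma\ne-2\), sequential queries suffice.
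\item The chains with \(\dtr\sigma^2\le B\) have complexity \(\Theta(d+\sqrt{dB}\,\epsilon^{-1})\).
\item If \(B\ge8d\epsilon\), the chains with \(d_q\sigma\le B\) have complexity \(\Theta(\sqrt{\ln d}\,B\epsilon^{-1})\).
\end{enumerate}
Here \(\dtr\sigma^2\) and \(d_q\sigma\) are read as \(0\) when \(\sigma=0\).
\end{corollary}
\begin{proof}
For the first class, apply Theorems~\ref{th:upper} and~\ref{th:minimax} with \(w_t=s_t=(d+1-t)^{\gamma/2}\), and use \eqref{eq:CD}. If \(\gamma\ne-2\), the numbers \(2^l\bar s_l=2^{l(1+\gamma/2)}\) form a nonconstant geometric sequence. Then \(S'=O(\sum_ts_t)\), and Theorem~\ref{th:sequential} gives the same order.

For the second class, take \(w_t=s_t=\sqrt{B/d}\). By \eqref{eq:dtr} and \eqref{eq:CD}, A1 holds with \(S=\sqrt{dB}\). By \eqref{eq:dtr}, the class contains the one in the first part of Theorem~\ref{th:minimax}.

For the third class, let \(h_d:=\sum_{j=1}^d1/j\) and \(w_{d-j}:=B/((j+1)\sqrt{h_d})\). By monotonicity, \((j+1)\sigma_{d-j}\le B\). Thus \(\sum_t\sigma_t^2/w_t\le\sqrt{h_d}\sum_t\sigma_t\), and A1 holds with \(S=\sqrt{h_d}\,B\). The lower bound is the second part of Theorem~\ref{th:minimax}.
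\end{proof}

\subsection{An MLMC example}
Let \(\phi_1,\dots,\phi_L\) be approximations of a random variable \(\phi\), with \(\phi_0=0\). Suppose that \(\phi_l-\phi_{l-1}\) is simulated in \(c_l\) steps, and that its variance has a known upper bound \(V_l\). Simulate independent copies of these differences in the order \(l=L,\dots,1\), and take their sum as the payoff. While level \(l\) is being simulated, \(\sigma_t^2\le V_l+\cdots+V_L\). By Theorem~\ref{th:upper}, \(E(\phi_L)\) can be estimated with error at most \(\epsilon\) in
\[
O\bigg(\sum_{l=1}^Lc_l+\frac1\epsilon\sum_{l=1}^Lc_l\sqrt{V_l+\cdots+V_L}\bigg)
\]
queries. Assume that \(c_l=O(2^l)\), \(V_l=O(2^{-2ql})\) and \(|E(\phi_l-\phi)|=O(2^{-pl})\), with known constants and \(p\ge\min(1,q)>0\). Choose \(2^L\) of order \(\epsilon^{-1/p}\). As \(\epsilon\) goes to \(0\), the cost of estimating \(E(\phi)\) is \(O(\epsilon^{-1})\) if \(q>1\), \(O(\epsilon^{-1}\ln(1/\epsilon))\) if \(q=1\), and \(O(\epsilon^{-1-(1-q)/p})\) if \(q<1\), with constants that depend on those in the assumptions. \citet{An} obtain the same powers of \(\epsilon\) with additional logarithmic factors.

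\subsection{A quantum channel example}
Let \(\Phi\) be a quantum channel on finitely many qubits, given by a unitary that acts on the system and on a fresh register. Let \(\varrho\) be a stationary state of \(\Phi\), and let \(A\) be a known observable of the system. Write \(\Phi^*\) for the adjoint of \(\Phi\), and \(\var_\varrho(A):={\rm tr}(\varrho A^2)-{\rm tr}(\varrho A)^2\).
\begin{proposition}\label{pr:channel}
Suppose that positive numbers \(u_j\), \(j\ge0\), are given, with \(\var_\varrho((\Phi^*)^jA)\le u_j^2\) and \(S:=\sum_{j\ge0}u_j<\infty\). Then \({\rm tr}(\varrho A)\) can be estimated with error at most \(\epsilon\) from \(O(1)\) copies of \(\varrho\) and \(O(1+S/\epsilon)\) controlled calls to the unitary of \(\Phi\) and its inverse.
\end{proposition}
\begin{proof}
Consider the program whose first step prepares a purification of \(\varrho\), and whose other steps apply the unitary of \(\Phi\). For \(t\ge1\), the operator \(A_t\) is \((\Phi^*)^{d-t}A\) acting on the system, whose state is \(\varrho\). Hence \(\sigma_t\le u_{d-t}\). Take \(d=2+\lceil cS/\epsilon\rceil\), where \(c\) is a large enough absolute constant. The algorithm of Theorem~\ref{th:upper} then uses the first step only in its \(O(1)\) forward runs, and none of its other operations acts on the purifying qubits. Each use of the first step can thus be replaced by a copy of \(\varrho\).
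\end{proof}
Thus the term in \(\epsilon^{-1}\) depends on the relaxation of the observable \(A\) alone. The cost of preparing \(\varrho\) is incurred a constant number of times, and the preparation never has to be inverted.

\end{document}
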